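# Nearly Tight Space Bounds for Recovering a Subtree from Off-Path Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much must be remembered about the rest of a two-player zero-sum game in order to recover a strategy in a subtree, if the summary is made without looking inside the subtree. Suppose that payoffs lie in $[0,1]$, that the subtree follows a single public sequence of actions, and that the opponent's hands at its roots fall losslessly into $k\ge C\log(1/\varepsilon)$ buckets. With unlimited computation, $\tilde\Theta(k/\varepsilon^2)$ bits are then necessary and sufficient for small exploitability $\varepsilon$, however long the path to the subtree is. A bounded number of hidden decisions with total branching $m$ changes the answer to $\tilde\Theta(km/\varepsilon^2)$, provided $k\ge C\log(m/\varepsilon)$. We also give a counterexample to the recovery theorem of (Jackson 2014).

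## Introduction

This paper studies the limits of a decomposition method proposed in (Jackson 2014). To recover a strategy in a subtree, that method keeps the path leading to the subtree and replaces every branch off the path by its value. The method is efficient when the path is small compared with the subtree.

In large poker programs the path need not be small. The subtree is often solved with imperfect recall, so that many private histories share one bucket. Jackson remarks that one off-path value per bucket is not enough, and suggests keeping one for each card combination or sequence of buckets. The number of such values can grow exponentially with the length of the path. How much of this information is needed?

We consider arbitrary summaries of the game outside the subtree, and assume that the bucketing loses nothing inside it. When the opponent's actions are public, we show that the cost is about $1/\varepsilon^2$ bits per bucket, as long as there are at least logarithmically many buckets. The lower bound needs only two opponent decisions. The upper bound allows any number of decisions and private cards. Hidden actions are more expensive, and can force a summary exponential in the number of buckets even at constant accuracy. Our upper bounds concern space only.

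We first correct the starting point. Theorem 2 of (Jackson 2014) says that the method always recovers an equilibrium. We show that its output can be exploitable by half the payoff range, and that improving on this can require reading a constant fraction of the payoffs outside the subtree.

## Extensive Games

We consider finite two-player zero-sum games with perfect recall. We recover a strategy for player 1 and call player 2 the opponent. The utility $u(z)\in[0,1]$ of a terminal history is the **opponent's** payoff, so player 1 minimizes it. If the game has value $V$, the *exploitability* of a strategy $\sigma_1$ is $\max_\tau u(\sigma_1,\tau)-V$.

The *opponent's sequence* at a history lists the information sets he has met and the actions he took there.

**Definition 1.** *A **subtree** $T$ is a set of histories closed under descendants and under membership in information sets. Its **roots** are its minimal histories. The **path** $P_T$ consists of the proper prefixes of the roots. An **off-path** history is a child of a history in $P_T$ that lies in neither $P_T$ nor $T$.*

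We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The letter $C$ denotes a sufficiently large absolute constant. A tilde hides factors polylogarithmic in $km/\varepsilon$.

## Recovery Problem

We are given an equilibrium $\sigma$ whose part in $T$ has been lost. We must find a strategy $x$ for player 1 in $T$. By the exploitability of $x$ we mean that of the strategy which follows $x$ in $T$ and $\sigma_1$ elsewhere. The lost strategy $x^*$ has exploitability zero.

## Approaches to Recovery

### Root Values

CFR-D (Burch, Johanson, and Bowling 2014) stores the opponent's best-response values at the roots of $T$ before $x^*$ is discarded. It then finds a strategy that exceeds none of them. Reach subgame solving (Brown and Sandholm 2017) adjusts these values using alternatives along the path. Both start from an earlier strategy for the subtree itself.

### Off-Path Values

Jackson's recovery game, which builds on strategy grafting (Waugh, Bard, and Bowling 2009), needs no earlier strategy in $T$. It consists of $T$, $P_T$ and the off-path histories. Player 1 follows $\sigma_1$ on the path, the opponent plays freely, and each off-path history pays its expected utility under $\sigma$.

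It is known that the method is unsafe when applied to several subtrees independently (Brown and Sandholm 2017). Our first theorem states that it also fails for one subtree and an exact equilibrium. If no opponent information set lies partly on the path, its worst-case exploitability is exactly $1/2$. No algorithm guarantees a smaller constant while reading a vanishing fraction of the payoffs outside $T$. The proof is in the first appendix.

The gap in Jackson's proof is that his inequality (25) is asserted for information sets reached in equilibrium, and then used in (26) at children that may be unreached. The opponent's equilibrium strategy can be arbitrarily poor there. Under the same condition on information sets, the repair is to use counterfactual best-response values off the path, as CFR-D does at the roots. Our remaining bounds apply equally to the repaired method.

The *full gadget* of (Milec, Kubíček, and Lisý 2024) also keeps the whole path, and its authors ask whether a gadget of constant size could replace it. We answer an approximate, information-theoretic version of that question.

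### Sketching

Space bounds proportional to $1/\varepsilon^2$ are known for estimating the cuts of a graph (Andoni et al. 2016) and norms on a subspace (Li, Wang, and Woodruff 2020). From the latter we borrow the idea of hiding random signs in high-degree Fourier coefficients. Those results concern algorithms that report values. A recovery algorithm reports only a strategy, and may rely on the promise that the surviving strategies extend to an equilibrium.

Our upper bound uses layer-by-layer contraction, as in the analysis of neural networks (Golowich, Rakhlin, and Shamir 2018; Sellke 2023). It also uses a packing argument of (Rudelson and Vershynin 2006).

## Our Bounds

### Buckets and Summaries

Give each root of $T$ a label in $[k]$, called its *bucket*. An *entry* is a maximal set of roots that share a bucket and an opponent's sequence. The *weight* of a root is the product of the probabilities of the chance and player 1 actions leading to it.

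**Definition 2.** *A recovery problem **has $k$ buckets** if it comes with such a labeling and a continuous map $x\mapsto w(x)\in[0,1]^k$ with these properties:*

- *Every opponent information set in $T$ lies at or below a single entry.*
- *Take an entry of positive weight in bucket $b$, and draw one of its roots in proportion to weight. The opponent's best expected payoff against $x$ from there is $w_b(x)$.*

Thus, once play is in $T$, the opponent's prospects depend on his past only through his bucket. Giving each opponent's sequence its own bucket always works. The interesting case is when far fewer buckets suffice.

**Definition 3.** *A **summary scheme** has an encoder and a decoder. The encoder sees the game and $\sigma$ outside $T$, together with the buckets of the roots, and writes $B$ bits. The decoder sees these bits and the map $w(\cdot)$, and outputs $x$. They may share random bits, and their computation is unlimited. The scheme has **error** $\varepsilon$ on a class of problems if the expected exploitability of $x$ is at most $\varepsilon$ on each of them.*

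Any method that stores a path and off-path values in $B$ bits, and then solves the bucketed subtree, is such a scheme. This remains true if it samples, clusters or prunes them.

For an opponent information set $I$ outside $T$, let $d(I)$ be the number of actions after which $T$ can still be reached. We call $I$ *hidden* if $d(I)\ge2$.

**Definition 4.** *A problem has **type** $(q,m)$ if, on the way to each root, the opponent meets at most $q$ hidden information sets, and the product of $d(I)$ over them is at most $m$.*

If actions are public and $T$ follows one betting sequence, the type is $(0,1)$, however many private cards are dealt along the way.

### Application To The Recovery Problem

Our second theorem states that error $\varepsilon\le1/400$ on problems of type $(1,m)$ requires
$$B=\Omega\!\left(\frac{km}{\varepsilon^2\log^4(1/\varepsilon)}\right)$$
whenever $k\ge C\log(m/\varepsilon)$. The logarithm disappears when $k\ge C(\log m+\varepsilon^{-2})$. In particular, $2^{\Omega(k)}$ bits can be needed at constant error with hidden actions, or at exponentially small error without them. The decoder may even know the tree, the chance probabilities and the surviving strategies. Only the off-path values need to be unknown to it.

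In those games the opponent avoids $T$ in equilibrium. Our third theorem shows that the $1/\varepsilon^2$ cost does not depend on this. For $k\ge\varepsilon^{-2}$, the bound $\Omega(k/\varepsilon^2)$ holds even if the opponent makes one public decision and mixes evenly with every hand. Both proofs are in the second appendix.

Our fourth theorem states that $\tilde O(km/\varepsilon^2)$ bits suffice for each fixed $q$, and that $\tilde O(km^2/\varepsilon^2)$ bits suffice for all $q$. Neither bound depends on the length or width of the path. The idea is that a public decision compares continuing with a constant. After subtracting the opponent's value for a worthless subtree, all such comparisons become repetitions of one fixed contraction. The proof is in the third appendix.

### Decomposition

In a two pass approach, the summary is made before the finer version of the subtree is examined. Our upper bound covers this setting for one subtree, provided the finer subtree satisfies Definition 2 with the same buckets. It does not require $\sigma$ to be an equilibrium: the decoder comes within $\varepsilon$ of the best completion of $\sigma_1$.

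### Comparison to CFR-D

An encoder that sees $w(x^*)$ can round it up to multiples of $\varepsilon$. Any $x$ that stays below the rounded values has exploitability at most $\varepsilon$. Root values therefore cost $O(\log(1/\varepsilon))$ bits per bucket, whatever the path. Jackson describes root values and off-path values as playing analogous roles. Measured in bits per bucket, they are exponentially far apart.

## Results

The table gives the number of bits needed for error $\varepsilon\le1/400$ with $k\ge C\log(m/\varepsilon)$ buckets.

| Encoder sees | Opponent's decisions on the path | Bits |
|---|---|---|
| Root values (CFR-D) | Any | $O(k\log(1/\varepsilon))$ |
| Outside of $T$ | None hidden | $\tilde\Theta(k/\varepsilon^2)$ |
| Outside of $T$ | Type $(q,m)$, fixed $q\ge1$ | $\tilde\Theta(km/\varepsilon^2)$ |
| Outside of $T$ | Type $(q,m)$, unbounded $q$ | $\tilde\Omega(km/\varepsilon^2)$ and $\tilde O(km^2/\varepsilon^2)$ |

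We have not closed the gap in the last row. Our summary is an index into a catalog of functions, and we do not claim that it can be decoded quickly or presented as a small game tree.

## Appendix One: Proof for Jackson's Recovery Game

**Theorem 1.**

*(a) Suppose every opponent information set is contained in $P_T$ or disjoint from it. Then every optimal strategy for player 1 in Jackson's recovery game has exploitability at most $1/2$.*

*(b) For $m\ge2$ and $M\ge1$, there is a family of such problems that share one recovery game, whose size depends only on $m$, and have $\Theta(mM)$ histories outside $T$. Each attains the bound in (a). Every randomized algorithm that reads at most $Q$ payoffs outside $T$ has, on some member of the family, expected exploitability at least*
$$\frac12\left(1-\frac1m-\frac{Q}{mM}\right).$$

*Proof.* (a) Let $x$ be optimal in the recovery game. For an opponent strategy $\tau$, let $\tau'$ follow $\tau$ on $T\cup P_T$ and $\sigma_2$ elsewhere. The payoff of $(x,\tau)$ in the recovery game is $u(x,\tau')$. Since $x^*$ holds all such payoffs to at most $V$, so does $x$.

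Let $p$ be the probability of entering $T$ under $\tau$. The profiles $(x,\tau)$ and $(x^*,\tau)$ differ only on plays that enter $T$, so $u(x,\tau)\le V+p$. The profiles $(x,\tau)$ and $(x,\tau')$ differ only on plays that do not, so $u(x,\tau)\le V+1-p$. Hence $u(x,\tau)\le V+1/2$.

(b) The family is indexed by $(e^*,i^*)\in[m]\times[M]$. The opponent either quits for $1/2$ or secretly picks $e\in[m]$. A fair public coin is then tossed.

- On heads, play enters $T$, where player 1 guesses $e$. The opponent gets 0 if the guess is right and 1 otherwise.
- On tails, the opponent picks $i\in\{0,\dots,M\}$. He gets 1 if $(e,i)=(e^*,i^*)$ and 0 otherwise.

Against $x$, picking $e^*$ is worth $1-x(e^*)/2$, and picking anything else is worth at most $1/2$. So there is an equilibrium in which player 1 guesses $e^*$, while the opponent quits and would pick $i=0$. The value is $1/2$, and $x$ has exploitability $(1-x(e^*))/2$.

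Under this equilibrium every off-path value after tails is 0. The recovery game is therefore the same throughout the family, and every $x$ is optimal in it. This includes those with $x(e^*)=0$.

Now draw $(e^*,i^*)$ uniformly and fix an algorithm's random bits. Consider its run when all payoffs it reads after tails are 0. The true run differs from this one with probability at most $Q/(mM)$. Hence $\mathbb E\,x(e^*)\le 1/m+Q/(mM)$. □

## Appendix Two: Proof of the Lower Bounds

We use Massart's lemma (Shalev-Shwartz and Ben-David 2014, Chapter 26). If $\xi$ is a vector of independent uniform signs and $K$ is a finite set of vectors of Euclidean norm at most $L$, then
$$\mathbb E\max_{y\in K}\langle\xi,y\rangle\le L\sqrt{2\ln|K|}.\tag{1}$$

Fix positive integers $m,r,s,t$. Put $n=2^{st}$ and $N=mrn$. We split vectors $\alpha,z\in\mathbb F_2^{st}$ into $s$ blocks $\alpha_i,z_i$ of $t$ bits, and write $\chi_\alpha(z)=(-1)^{\langle\alpha,z\rangle}$.

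Let $S_{e,b,\alpha}$ be $N$ independent uniform signs, where $e\in[m]$ and $b\in[r]$. Define
$$G_{e,b}(z)=\frac1{\sqrt n}\sum_\alpha S_{e,b,\alpha}\chi_\alpha(z).$$
Each such variable has $\mathbb EG^2=1$ and $\mathbb EG^4\le3$. Hölder's inequality gives $\mathbb E|G|\ge1/\sqrt3$.

**Lemma 1.** *Suppose the numbers $X_{e,b}(z)\in[-1,1]$ are all determined by one $B$-bit message and by random bits independent of $S$. If*
$$\mathbb E\,\frac1N\sum_{e,b,z}G_{e,b}(z)X_{e,b}(z)\ge\frac18,$$
*then $B\ge N/89$.*

*Proof.* Put $Y_{e,b,\alpha}=n^{-1/2}\sum_z\chi_\alpha(z)X_{e,b}(z)$. The sum in the statement is $\langle S,Y\rangle$, and Parseval's identity gives $\|Y\|_2^2\le N$. Once the random bits are fixed, $Y$ takes at most $2^B$ values. By (1), $N/8\le\sqrt{2NB\ln2}$. □

**Theorem 2.** *Let $\varepsilon\le1/400$, $m\ge1$ and $k\ge C\log(m/\varepsilon)$. Every scheme with error $\varepsilon$ on $k$-bucket problems of type $(1,m)$ has $B=\Omega\big(km\,\varepsilon^{-2}\log^{-4}(1/\varepsilon)\big)$. If $k\ge C(\log m+\varepsilon^{-2})$, it has $B=\Omega(km/\varepsilon^2)$.*

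For $m=1$ there are no hidden information sets, so this covers type $(0,1)$.

*Proof.* Let $\ell=6\lceil\log_2 2m\rceil$. Choose words $c_1,\dots,c_m\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. A greedy choice works, since a ball of radius $\ell/4$ contains at most $2^{5\ell/6}$ words.

*The game outside $T$.* This part depends only on $S$.

1. The opponent quits for a payoff $V$, fixed below, or secretly picks $e\in[m]$.
2. He sees a fair coin. On heads, chance picks $i\in[\ell]$ uniformly, and play enters $T$ in the *tag bucket* $(i,c_e(i))$.
3. On tails, he is privately dealt a uniform hand
$$(b,\alpha,\eta,j,\theta)\in[r]\times\mathbb F_2^{st}\times\{0,1\}^s\times\{0,\dots,s\}\times\{\pm1\}.$$
The hand is *active* if $\theta=S_{e,b,\alpha}(-1)^{j+|\eta|}$, where $|\eta|=\sum_i\eta_i$. He folds or continues. Folding pays $j/(s+1)$ with an active hand and 1 with any other.
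4. If he continues, chance picks $i\in\{0,\dots,s\}$ uniformly. Play enters $T$ in the *address bucket* $(i,\alpha_i,\eta_i)$ if $i\ge1$, and in the *decision bucket* $(b,\theta)$ if $i=0$.

*The subtree.* Its payoffs depend only on a pair $(e^*,z)\in[m]\times\mathbb F_2^{st}$.

- A tag bucket $(i,c)$ pays 1 if $c=c_{e^*}(i)$ and 0 otherwise.
- An address bucket $(i,\omega,c)$ pays the bit $c\oplus\langle\omega,z_i\rangle$.
- In a decision bucket $(b,\theta)$, player 1 sees only $b$ and picks $a\in\{\pm1\}$. The payoff is $(1-\theta a)/2$.

Let $x_b\in[-1,1]$ be the mean of $a$ given $b$. The problem has type $(1,m)$ and uses $2\ell+s2^{t+1}+2r$ buckets. The map $w(\cdot)$ does not depend on $S$.

*The value of tails.* An inactive hand is worth 1. Half the hands are active, and among them $(b,\alpha,\eta,j)$ is uniform. For an active hand put
$$y=\sum_{i=1}^s\big(\eta_i\oplus\langle\alpha_i,z_i\rangle\big),\qquad p=\frac{1-\theta x_b}2.$$
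The hand is worth $\max(j,y+p)/(s+1)$. Since $j$ and $y$ are integers and $0\le p\le1$,
$$\max(j,y+p)=\max(j,y)+\tfrac12\mathbf 1[j\le y]-\tfrac12\theta x_b\mathbf 1[j\le y].\tag{2}$$
For every $z$, the variable $y$ is binomial with parameters $s$ and $1/2$, and is independent of $j$. So the mean of the first two terms depends only on $s$.

For the third term, note that $\sum_{j=0}^y(-1)^j=(1+(-1)^y)/2$ and $(-1)^{y+|\eta|}=\chi_\alpha(z)$. Also $(-1)^{|\eta|}$ has mean zero. Therefore
$$\mathbb E_{\eta,j}\Big[(-1)^{j+|\eta|}\mathbf 1[j\le y]\Big]=\frac{\chi_\alpha(z)}{2(s+1)}.$$
Averaging (2), the value of tails after $e$ is $\kappa-\rho D_e$. Here $\kappa\in[1/2,1]$ depends only on $s$, and
$$\rho=\frac1{8(s+1)^2\sqrt n},\qquad D_e=\frac1r\sum_bG_{e,b}(z)x_b.$$
Since $|D_e|\le\sqrt n$, we have $|\rho D_e|\le1/32$.

*The equilibrium.* Set $V=(1+\kappa-\rho/2)/2$. Heads is worth 1 after $e^*$ and at most $3/4$ after any other $e$. Each $e\ne e^*$ is thus worth at most $(3/4+\kappa+1/32)/2\le V$. The best-response value against $x$ is
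$$V+\frac\rho2\Big(\frac12-D_{e^*}\Big)^+.\tag{3}$$

Call $(S,e^*,z)$ *good* if $\frac1r\sum_b|G_{e^*,b}(z)|\ge1/2$. In that case, taking $x_b$ to be the sign of $G_{e^*,b}(z)$ holds the opponent to $V$. This strategy forms an equilibrium with the opponent strategy that quits and would always fold. A good triple therefore defines a recovery problem of value $V$, in which the encoder's input depends only on $S$.

For fixed $(e^*,z)$, the variables $|G_{e^*,b}(z)|$ are independent, with mean at least $1/\sqrt3$ and variance at most 1. By Chebyshev's inequality, the triple is good with probability at least $5/6$ when $r\ge1100$.

*Decoding.* Suppose $\varepsilon\le\rho/8$. Encode once, and run the decoder for every $(e^*,z)$. Extend the scheme arbitrarily to inputs where it is undefined. Let $X_{e^*,b}(z)$ be the resulting $x_b$.

On a good triple, (3) shows that $D_{e^*}$ has mean at least $1/4$ over the random bits. On any other triple, $D_{e^*}\ge-1/2$. Its overall mean is at least $\frac56\cdot\frac14-\frac16\cdot\frac12=\frac18$. Lemma 1 gives $B\ge mrn/89$.

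*Parameters.* Take $r=\lfloor k/4\rfloor$. The condition $\varepsilon\le\rho/8$ reads
$$64(s+1)^2\,2^{st/2}\le1/\varepsilon,\tag{4}$$
and it holds for $s=t=1$.

For the first bound, take $t=1$ and the largest $s$ satisfying (4). Then $s=O(\log(1/\varepsilon))$ and $n=\Omega(\varepsilon^{-2}\log^{-4}(1/\varepsilon))$. For the second, take $s=1$ and the largest $t$ satisfying (4), so that $n=\Theta(\varepsilon^{-2})$. In each case the assumption on $k$ ensures that $r\ge1100$ and that at most $k$ buckets are used. □

When $s=1$, the opponent has $8N+1$ sequences that leave the path. In these games the summary must therefore spend a constant number of bits per history-sensitive off-path value.

**Theorem 3.** *Let $\varepsilon\le1/400$ and $k\ge\varepsilon^{-2}$. Consider $k$-bucket problems of type $(0,1)$ in which the opponent acts once, and $\sigma_2$ is uniform at every information set. Every scheme with error $\varepsilon$ on these problems has $B=\Omega(k/\varepsilon^2)$.*

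*Proof.* Take $m=s=1$ and drop the index $e$. Let $r=\lfloor k/4\rfloor$, and let $n$ be the largest power of two with $\sqrt n\le1/(40\varepsilon)$.

The opponent is dealt a uniform $(b,\theta)\in[r]\times\{\pm1\}$. He folds for $1/2$ or continues. If he continues, then with probability $1/2$ play enters the decision bucket $(b,\theta)$ defined above. Otherwise chance picks $\alpha$ uniformly, and play enters a bucket labeled $(\alpha,\theta S_{b,\alpha})$. The bucket $(\alpha,\zeta)$ pays $(1+\zeta\chi_\alpha(z))/2$. There are $2r+2n\le k$ buckets. The outside depends only on $S$, and $w(\cdot)$ depends only on $z$.

Put $g_b=G_b(z)/\sqrt n\in[-1,1]$. Continuing is worth $1/2+\theta(g_b-x_b)/4$. The strategy $x=g$ makes the opponent indifferent, and the uniform opponent strategy makes player 1 indifferent. They form an equilibrium, and any $x$ has exploitability $\frac1{8r}\sum_b|g_b-x_b|$.

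Let $X_b(z)$ be the sign of the decoder's $x_b$. Then $G_bX_b\ge|G_b|-2\sqrt n\,|g_b-x_b|$. The mean of $G_bX_b$ is thus at least $1/\sqrt3-16\varepsilon\sqrt n\ge1/8$. Lemma 1 gives $B\ge rn/89$. □

## Appendix Three: Proof of the Upper Bound

For $w\in[0,1]^k$, make each root in bucket $b$ terminal with payoff $w_b$. Let $F(w)$ be the opponent's best-response value against $\sigma_1$ in the resulting game. The encoder knows $F$.

In the full game, the best-response value against $x$ is $F(w(x))$. To see this, fix the opponent's play outside $T$. His own reach probability is constant on each entry, and his choices below different entries are made at different information sets. He can therefore optimize each entry separately, and Definition 2 gives the result.

For a set $\mathcal S$ of functions from $[0,1]^k$ to $[0,1]$, let $\mathcal S^*$ be the smallest set that contains $\mathcal S$ and the constants in $[0,1]$, and is closed under convex combinations and the maps $f\mapsto\max(f,c)$ for $c\in[0,1]$.

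Let $\mathcal W=\{0,w_1,\dots,w_k\}$. We define classes $\mathcal C_{q,m}=\mathcal S_{q,m}^*$ recursively. Put $\mathcal S_{0,m}=\mathcal W$. For $q\ge1$, let $\mathcal S_{q,m}$ consist of $\mathcal W$ and, for each $2\le d\le m$, all maxima of $d$ members of $\mathcal C_{q-1,\lfloor m/d\rfloor}$. All these functions are 1-Lipschitz in the maximum norm.

By perfect recall, $F$ is computed by backward induction over the opponent's sequences. The conditional value after a sequence is a fixed average of payoffs, coordinates $w_b$, and values of the next information sets. The value of an information set $I$ is a maximum over actions, at most $d(I)$ of which depend on $w$. Hence $F\in\mathcal C_{q,m}$ for a problem of type $(q,m)$.

Define the Rademacher complexity
$$R_n(\mathcal S)=\sup_{w^1,\dots,w^n}\mathbb E\sup_{f\in\mathcal S}\sum_{j=1}^n\xi_jf(w^j).$$
We use two standard facts (Shalev-Shwartz and Ben-David 2014, Chapter 26). Taking the convex hull of $\mathcal S$ does not change $R_n$. Composing every member of $\mathcal S$ with one fixed 1-Lipschitz function does not increase $R_n$. The second fact is the contraction lemma.

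**Lemma 2.** *If $0\in\mathcal S$, then $R_n(\mathcal S^*)\le R_n(\mathcal S)+(\ln n+3)\sqrt n$.*

*Proof.* Fix $n$ points. Since there are finitely many sign vectors, it suffices to treat a finite subset of $\mathcal S^*$. Each member is given by a finite tree of averages and maxima with constants. The leaves are constants or members of $\mathcal S$.

At a node $v$, let $f_v$ be the function computed. Let $U_v\in[0,1]$ be the number computed when all leaves from $\mathcal S$ are replaced by 0. Put $g_v=f_v-U_v$, which lies in $[0,1]$ by monotonicity.

At a leaf, $g_v\in\mathcal S$. At an averaging node, $g_v$ is the average over the children. At a maximum node with child $v'$ and constant $c$,
$$g_v=(g_{v'}-a_v)^+,\qquad\text{where } a_v=U_v-U_{v'}=(c-U_{v'})^+.$$

Walk down the tree at random, following the averaging weights. Let $A$ be the sum of the numbers $a_v$ that are met. Starting from any node $v$, we claim that $\mathbb Ee^{A/2}\le1+U_v$. This holds at leaves and is preserved by averaging. At a maximum node it follows from $e^{a_v/2}(1+U_{v'})\le1+U_v$, which holds because $\ln(1+t)$ has slope at least $1/2$ on $[0,1]$.

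With $L=\lceil2\ln n\rceil$, Markov's inequality gives $\Pr(A>L)\le2/n$. On each branch, replace the first node at which the running sum exceeds $L$ by a zero leaf. This changes $g$ at the root by at most $2/n$.

Next round each $a_v$ down to a multiple of $1/M$. The error tends to zero as the integer $M$ grows, uniformly over our finite set of trees. Each map $t\mapsto(t-a_v)^+$ is now a chain of copies of $\varphi(t)=(t-1/M)^+$.

If a leaf $f$ has $j\le LM$ copies of $\varphi$ above it, replace it by $f+L-j/M$ and insert $LM-j$ further copies directly above it. Since $f\ge0$, this changes nothing. Every branch now has exactly $LM$ copies. The function at the root therefore belongs to $K_{LM}$, where
$$K_0=\operatorname{conv}(\mathcal S+[0,L]),\qquad K_{i+1}=\operatorname{conv}(\varphi\circ K_i).$$

By the two standard facts, $R_n(K_{LM})\le R_n(K_0)$. Since $\mathbb E(\sum_j\xi_j)^+\le\sqrt n/2$, this is at most $R_n(\mathcal S)+L\sqrt n/2$. Adding back $U$ at the root costs at most $\sqrt n/2$, and undoing the truncation costs at most 2. Let $M\to\infty$. □

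The next lemma is a form of the packing bound of (Rudelson and Vershynin 2006). We include a proof, following their splitting argument.

**Lemma 3.** *Let $\mathcal A$ be a nonempty family of functions from an $N$-point set to $[0,1]$. Suppose any two differ somewhere by more than $\delta\in(0,1]$. Put $J=\lceil\log_2\log_28N\rceil$ and $\gamma=1/\lceil2(J+1)/\delta\rceil$. Then for some $0\le v\le N$,*
$$R_v(\mathcal A)\ge v\gamma/2\qquad\text{and}\qquad\ln|\mathcal A|\le2v\ln(1+N/\gamma).$$

*Proof.* A *pattern* is a set of points with a threshold $\theta(p)\in\{0,\gamma,\dots,1-\gamma\}$ at each point $p$. A family *shatters* the pattern if, for every subset of its points, some member satisfies $f(p)\ge\theta(p)+\gamma$ on the subset and $f(p)\le\theta(p)$ on the rest.

The separation makes $\mathcal A$ finite. We show by induction that it shatters at least $\sqrt{|\mathcal A|}$ patterns. A single function shatters the empty pattern.

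Suppose $|\mathcal A|\ge2$. Two independent uniform members are distinct with probability at least $1/2$. So at some point $p$ they differ by more than $\delta$ with probability at least $1/(2N)$. Let $\mu$ be a median of $f(p)$. Replacing every $f$ by $1-f$ if necessary, we have $\Pr(f(p)>\mu+\delta/2)\ge1/(8N)$.

Let $\theta_0$ be the least multiple of $\gamma$ that is at least $\mu$. Put $\theta_i=\theta_0+i\gamma$ and $t_i=\Pr(f(p)>\theta_i)$. Then $t_0\le1/2$ and $t_J\ge1/(8N)\ge2^{-2^J}$. Hence $t_{i+1}\ge t_i^2$ for some $i<J$. The disjoint nonempty families
$$\mathcal A_-=\{f:f(p)\le\theta_i\},\qquad\mathcal A_+=\{f:f(p)>\theta_{i+1}\}$$
satisfy
$$\sqrt{|\mathcal A_-|}+\sqrt{|\mathcal A_+|}\ge\big(\sqrt{1-t_i}+t_i\big)\sqrt{|\mathcal A|}\ge\sqrt{|\mathcal A|}.$$

A pattern shattered by either family is shattered by $\mathcal A$. A pattern shattered by both cannot contain $p$. Adding $p$ to it with threshold $\theta_i$ gives a pattern shattered by $\mathcal A$ and by neither family. So the count for $\mathcal A$ is at least the sum of the two counts, which completes the induction.

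Let $v$ be the size of the largest shattered pattern. There are at most $(1+N/\gamma)^v$ patterns of size at most $v$, which gives the second inequality. On that largest pattern, every sign vector $\xi$ has an $f$ with $\sum_p\xi_p(f(p)-\theta(p)-\gamma/2)\ge v\gamma/2$. Taking expectations gives the first. □

**Lemma 4.** *Put $\lambda=\log_2(4kmn)$. Then $R_n(\mathcal C_{q,m})\le\sqrt{mn}\,\lambda^{O_q(1)}$. Also $R_n(\mathcal C_{q,m})=O(m\lambda\sqrt n)$, uniformly in $q$.*

*Proof.* We use induction on $q$. For $q=0$, both bounds follow from (1) and Lemma 2.

For the first bound, fix $n$ points and $\delta\in[1/n,1]$. Use the maximum norm on these points. A maximal $\delta$-separated subset of $\mathcal C_{q-1,m'}$, where $m'\le m$, is a $\delta$-cover. Apply Lemma 3 to it. We have $1/\gamma=O(\lambda/\delta)$, and the induction hypothesis gives $v\le m'\lambda^{O_q(1)}/\delta^2$. The logarithm of the size of the cover obeys a bound of the same form.

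Maxima of $d$ functions are covered by maxima of their approximations. Since $d\lfloor m/d\rfloor\le m$, taking the union over $d$ gives a $\delta$-cover of $\mathcal S_{q,m}$ whose size has logarithm at most $m\lambda^{O_q(1)}/\delta^2$.

Now use the scales $\delta_i=2^{-i}$ for $0\le i\le\lfloor\log_2n\rfloor$, starting from the zero function. Each member of $\mathcal S_{q,m}$ is the sum of the differences between its successive approximations, plus a remainder of at most $2/n$ at each point. The differences at scale $i$ have Euclidean norm at most $3\delta_i\sqrt n$. By (1), each scale contributes at most $\sqrt{mn}\,\lambda^{O_q(1)}$. Summing over the scales and applying Lemma 2 proves the first bound.

For the second bound, write $\max(f,g)=(f+g+|f-g|)/2$. By contraction, the complexity of the maxima of two classes is at most the sum of their complexities. Taking maxima of $d$ members of a class thus multiplies its complexity by at most $d$.

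Changing one sign changes a supremum by at most 2. By the bounded differences inequality, each supremum $Z$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{nt^2/2}$. A union of at most $m$ classes therefore has complexity at most the largest of their complexities plus $\sqrt{2n\ln m}$.

Put $D=R_n(\mathcal W)+\sqrt{2n\ln m}+(\ln n+3)\sqrt n=O(\lambda\sqrt n)$. We claim that $R_n(\mathcal C_{q,m'})\le(2m'-1)D$ for all $m'\le m$. By induction, each class of maxima has complexity at most $d(2m'/d-1)D\le(2m'-2)D$. Including $\mathcal W$, taking the union and applying Lemma 2 add at most $D$. □

**Theorem 4.** *For all $k,m\ge1$, $q\ge0$ and $0<\varepsilon\le1/2$, there is a deterministic scheme with error $\varepsilon$ on $k$-bucket problems of type $(q,m)$ that uses*
$$B\le\min\left\{\frac{km}{\varepsilon^2}\Lambda^{O_q(1)},\ \frac{km^2}{\varepsilon^2}\Lambda^{O(1)}\right\}$$
*bits, where $\Lambda=\log_2(4km/\varepsilon)$.*

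*Proof.* Let $\mathcal A\subseteq\mathcal C_{q,m}$ be a maximal family whose members are pairwise more than $\varepsilon/2$ apart in the uniform norm on $[0,1]^k$. Choose a grid of $N\le(5/\varepsilon)^k$ points that comes within $\varepsilon/8$ of every point of the cube. By the Lipschitz property, distinct members of $\mathcal A$ differ by more than $\varepsilon/4$ on the grid.

Apply Lemma 3 with $\delta=\varepsilon/4$. Then $1/\gamma=O(\Lambda/\varepsilon)$ and $\ln(1+N/\gamma)=O(k\Lambda)$. If $v\ge1$, combining $R_v\ge v\gamma/2$ with the first bound of Lemma 4 gives
$$v\le\frac{4m}{\gamma^2}\big(\log_24kmv\big)^{O_q(1)}.$$
Hence $v\le m\varepsilon^{-2}\Lambda^{O_q(1)}$. The second bound similarly gives $v\le m^2\varepsilon^{-2}\Lambda^{O(1)}$. So an index into $\mathcal A$ fits in the stated number of bits.

The encoder writes the index of some $\hat F\in\mathcal A$ within $\varepsilon/2$ of $F$. The decoder outputs an $x$ that minimizes $\hat F(w(x))$. For every strategy $x'$,
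$$F(w(x))\le\hat F(w(x))+\varepsilon/2\le\hat F(w(x'))+\varepsilon/2\le F(w(x'))+\varepsilon.$$
Taking $x'=x^*$ shows that $x$ has exploitability at most $\varepsilon$. □
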